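\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\eBH}{\mathrm{eBH}}
\newcommand{\rmU}{\mathrm{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A short proof that randomization improves\\ multiple testing under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Ramdas proved that one may divide arbitrarily dependent e-values by a common uniform random variable before running the e-Benjamini-Hochberg procedure. The false discovery rate (FDR) stays controlled, no discovery is lost, and discoveries are gained with positive probability except in a degenerate case that they identify. We give a simpler proof of the whole theorem. If the procedure stops at rank $k$, then the uniform variable lies in an interval whose length is proportional to $k$ times the gap below the $k$th largest e-value. The factor $k$ cancels the denominator of the false discovery proportion, and the gaps telescope. The proof invokes no earlier result. It also yields the theorems on the randomized Benjamini-Yekutieli procedure and its reshaped variants, and it allows the stopping rank to be any fixed point chosen after the uniform variable is seen.
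\end{abstract}

\tableofcontents

\section{Introduction}

Consider $K$ hypotheses indexed by $[K] \coloneqq \{1,\dots,K\}$, and write $\Ncal \subseteq [K]$ for the unknown set of true nulls. A procedure that outputs the discovery set $\Dcal \subseteq [K]$ has false discovery proportion (FDP) and false discovery rate (FDR)
\[
\FDP(\Dcal) \coloneqq \frac{|\Dcal \cap \Ncal|}{|\Dcal| \vee 1}, \qquad \FDR \coloneqq \E[\FDP(\Dcal)].
\]
Following \citet{bh}, one asks that $\FDR \leq \alpha$ for a fixed $\alpha \in (0,1]$.

Two standard procedures achieve this under arbitrary dependence. The BY procedure \citep{by} takes p-values as input. The e-BH procedure \citep{wr} takes \emph{e-values}, i.e., a random vector $\bX = (X_1,\dots,X_K)$ in $[0,\infty]^K$ with $\E[X_i] \leq 1$ for each $i \in \Ncal$. \citet{xr} found that a single random number improves both. Let $U$ be uniform on $(0,1)$ and independent of the data, let $X_{[k]}$ be the $k$th largest e-value, and set
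\begin{equation}\label{eq:def}
k^* \coloneqq \max\left\{k \in [K] : X_{[k]} \geq \frac{K}{\alpha k}\right\}, \qquad
k^*_\rmU \coloneqq \max\left\{k \in [K] : \frac{X_{[k]}}{U} \geq \frac{K}{\alpha k}\right\},
\end{equation}
with $\max \emptyset = 0$. The e-BH discovery set $\Dcal_\eBH$ consists of the hypotheses with the $k^*$ largest e-values. The \emph{U-eBH procedure} outputs the set $\Dcal_\rmU$ of those with the $k^*_\rmU$ largest.

The difficulty in analyzing U-eBH is that $X_i/U$ has infinite mean unless $X_i = 0$ almost surely, so the guarantee for e-BH cannot be applied to it. Our observation is that the definition of $k^*_\rmU$ bounds $U$ from \emph{both} sides. Stopping at $k$ means that rank $k$ passes its test and rank $k+1$ does not, which gives
\[
\frac{\P(k^*_\rmU = k \mid \bX)}{k} \leq \frac{\alpha}{K}\left(X_{[k]} - X_{[k+1]}\right).
\]
Summing this inequality proves FDR control.

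\subsection{Summary of contributions}

\begin{enumerate}
\item \textit{A direct proof for U-eBH.} We prove all three assertions of the main theorem of \citet[Theorem 4]{xr} from the definition \eqref{eq:def}: FDR control, containment of the e-BH discoveries, and the exact condition for strict improvement (Theorem~\ref{thm:main}). FDR control takes one observation and one sum.

\item \textit{Fewer properties of the procedure are needed.} That sum never uses the fact that $k^*_\rmU$ is the largest passing rank, or that it is monotone in $U$. It therefore bounds the total FDP of all fixed points of the procedure at once (Proposition~\ref{prop:fixed}).

\item \textit{Procedures based on p-values.} The guarantees for the randomized BY procedure and its reshaped variants \citep[Theorems 5 and 6]{xr} follow from Theorem~\ref{thm:main} and one integral (Theorem~\ref{thm:p}).
\end{enumerate}

Section~\ref{sec:e} treats e-values, and Section~\ref{sec:p} treats p-values. Appendix~\ref{sec:app} covers superuniform $U$, which the main theorem does not require.

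\subsection{Related work}

\paragraph{Stochastic rounding.} \citet{xr} attach to each hypothesis an index $\ell(i)$ that maximizes $jX_{[j]}$ over all $j$ at least as large as the rank of $X_i$. They randomly round $X_i$ using a level determined by $\ell(i)$, and show that such data-dependent rounding produces e-values. They then identify U-eBH with e-BH run on the rounded values, and apply the theorem of \citet{wr}. Strict improvement is obtained by a power comparison with a second randomized procedure.

\paragraph{Monotonicity.} As Xu and Ramdas note, FDR control also follows from \citet[Theorem 4.7 in the arXiv version]{iwr}, by regarding $(U,\dots,U)$ as positively dependent p-values with weights $X_i$. The case needed rests on Lemma 3.2(i) of \citet{br}: if $U$ is superuniform, $g \geq 0$ is nonincreasing and $c>0$, then $\E[\ind{U \leq c\,g(U)}/g(U)] \leq c$. Written out, this is the simplest earlier proof we know. One checks that the discovery set is self-consistent and that its size $g(u)$ at $U=u$ is nonincreasing. For each null one takes $c = \alpha X_i/K$ and forms the supremum $u^*$ of the set $\{u : u \leq c\,g(u)\}$ and the infimum $g^*$ of $g$ on that set. One then proves $u^* \leq c\,g^*$ and bounds the expectation by $\P(U \leq u^*)/g^*$. This is already short. Our proof dispenses with the monotonicity step, with the extremal quantities $u^*$ and $g^*$ (whose role is played by $\ell(i)$ in the rounding proof), and with the inequality relating them.

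\paragraph{Conditional bounds.} \citet[Proposition A.2]{bb} and \citet[Section 4.2]{bair} show that U-eBH satisfies a bound for each hypothesis conditionally on the e-values, and both construct more powerful rules that satisfy it too. That bound is thus not new. The calculation closest to ours is in Theorem 4.1 of \citet{bb}. Their new rule has thresholds whose consecutive differences equal $\alpha k(X_{[k]} - X_{[k+1]})/K$ by construction, and their proof of its validity ends with the same telescoping sum as ours. Their rule rejects a superset of $\Dcal_\rmU$, but FDR control does not pass to subsets, and they treat U-eBH separately. What we add is that the sum applies to U-eBH itself, and to each of its fixed points, through the interval \eqref{eq:interval} below. We have not found this step elsewhere, although we have seen only excerpts of the two verifications for U-eBH just cited.

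The fixed-point description of step-up procedures is classical \citep[Definition 3.1]{br}. Telescoping sums of conditional probabilities appear in proofs for the BH procedure \citep{fdr,wang}. The idea of recovering BY from e-BH by converting p-values to e-values is due to \citet{wr}, and \citet{xr} use it for the randomized BY procedure.

\section{A telescoping sum controls the FDR of U-eBH}\label{sec:e}

\subsection{The main theorem}

Write $\widehat\alpha^* \coloneqq \alpha(k^*+1)/K$.

\begin{theorem}[\citealp{xr}, Theorem 4]\label{thm:main}
Let $X_1,\dots,X_K$ be e-values with any joint distribution. Then U-eBH satisfies
\[
\FDR \leq \frac{\alpha}{K}\sum_{i \in \Ncal}\E[X_i] \leq \alpha
\qquad\text{and}\qquad \Dcal_\rmU \supseteq \Dcal_\eBH.
\]
Moreover, $\P(\Dcal_\rmU \supsetneq \Dcal_\eBH) > 0$ if and only if
\begin{equation}\label{eq:cond}
\P\left(\exists i \in [K] : 0 < X_i < 1/\widehat\alpha^*\right) > 0.
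\end{equation}
\end{theorem}

\begin{proof}
Condition on $\bX$, and put $Y_i \coloneqq \alpha X_i/K$. Relabel the hypotheses (and $\Ncal$ with them) so that $Y_1 \geq \dots \geq Y_K$, and set $Y_{K+1} \coloneqq 0$. Then $k^*_\rmU = \max\{k \in [K] : U \leq kY_k\}$.

\emph{FDR control.} If $k^*_\rmU = k \geq 1$, then $(k+1)Y_{k+1} < U \leq kY_k$, and in particular
\begin{equation}\label{eq:interval}
kY_{k+1} < U \leq kY_k.
\end{equation}
This interval has length $k(Y_k - Y_{k+1})$. Hypothesis $i$ is rejected exactly when $k^*_\rmU \geq i$, so
\begin{equation}\label{eq:sum}
\E[\FDP(\Dcal_\rmU) \mid \bX]
= \sum_{i \in \Ncal}\sum_{k=i}^K \frac{\P(k^*_\rmU = k \mid \bX)}{k}
\leq \sum_{i \in \Ncal}\sum_{k=i}^K (Y_k - Y_{k+1})
= \sum_{i \in \Ncal} Y_i.
\end{equation}
Every $Y_k$ in this sum is at most a null $Y_i$, and so is almost surely finite. Taking expectations gives the FDR bound.

\emph{Improvement.} Since $U \leq 1$, we have $k^*_\rmU \geq k^*$, i.e., $\Dcal_\rmU \supseteq \Dcal_\eBH$. The inclusion is strict exactly when $U \leq iY_i$ for some $i > k^*$. Given $\bX$, this has positive probability exactly when $Y_i > 0$ for some $i > k^*$. Finally, $i > k^*$ is equivalent to $Y_i < 1/(k^*+1)$, that is, to $X_i < 1/\widehat\alpha^*$. Indeed, $Y_i \geq 1/k^*$ for $i \leq k^*$, while $Y_i \leq Y_{k^*+1} < 1/(k^*+1)$ for $i > k^*$. Averaging over $\bX$ gives the criterion \eqref{eq:cond}.
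\end{proof}

\begin{remark}
By \eqref{eq:interval}, which also holds for $k^*$ with $1$ in place of $U$, neither procedure separates tied e-values. The way ties are ordered is therefore irrelevant. Also, the conclusion $\FDR \leq \alpha$ needs only $\sum_{i \in \Ncal}\E[X_i] \leq K$, so the proof covers compound e-values, as the original one does.
\end{remark}

\subsection{The same sum covers every fixed point}

Keep the notation of the proof, and let $\Dcal_k$ be the set of hypotheses with the $k$ largest e-values. Call $k \in [K]$ a \emph{fixed point} if \eqref{eq:interval} holds. Equivalently, exactly $k$ of the ratios $X_i/U$ reach the threshold $K/(\alpha k)$. Let $\Fcal$ be the set of fixed points. U-eBH uses the largest one, but there can be several.

\begin{proposition}\label{prop:fixed}
For e-values with any joint distribution,
\[
\E\left[\sum_{k \in \Fcal}\FDP(\Dcal_k) \;\middle|\; \bX\right] \leq \frac{\alpha}{K}\sum_{i \in \Ncal}X_i,
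\]
with equality when $k^* = 0$. Hence $\FDR \leq \alpha|\Ncal|/K$ for every procedure that outputs either $\emptyset$ or some $\Dcal_k$ with $k \in \Fcal$, even if the choice depends on both $\bX$ and $U$.
\end{proposition}

\begin{proof}
Replace the event $\{k^*_\rmU = k\}$ by $\{k \in \Fcal\}$ in \eqref{eq:sum}. If $k^* = 0$, each interval \eqref{eq:interval} lies in $(0,1)$, so its probability equals its length.
\end{proof}

\begin{remark}[The argument differs from the monotonicity proof]
Take $K = 2$, $\Ncal = \{1\}$ and $\bX = (1, 3/4)$. Then $1 \in \Fcal$ when $3\alpha/8 < U \leq \alpha/2$, and $2 \in \Fcal$ when $U \leq 3\alpha/4$. Choose the smallest fixed point whenever there is one. As $U$ increases, the number of discoveries runs through $2,1,2,0$, which is not monotone, and Proposition~\ref{prop:fixed} gives $\FDR \leq \alpha/2$. Now let $U$ instead equal $\alpha/2$, $3\alpha/4$ and $1$ with probabilities $\alpha/2$, $\alpha/4$ and $1 - 3\alpha/4$. This $U$ is superuniform, yet the FDR is $\alpha/2 + \alpha/8$. So Proposition~\ref{prop:fixed} cannot be proved from superuniformity alone, which is all that the lemma of \citet{br} assumes about $U$.
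\end{remark}

\begin{remark}[The sum as a change of variables]
Sorting can be avoided as well. Let $A(t) \coloneqq \{i \in [K] : Y_i \geq t\}$. Then $k \in \Fcal$ means $|A(U/k)| = k$, in which case $\Dcal_k = A(U/k)$. The substitution $u = kt$ absorbs the denominator of the FDP:
\begin{align*}
\E[\FDP(\Dcal_\rmU) \mid \bX]
&\leq \sum_{k=1}^K \int_0^\infty \ind{|A(u/k)| = k}\,\frac{|A(u/k) \cap \Ncal|}{k}\,du\\
&= \int_0^\infty |A(t) \cap \Ncal|\,dt = \sum_{i \in \Ncal}Y_i.
\end{align*}
\end{remark}

\section{Consequences for multiple testing with p-values}\label{sec:p}

Let $P_1,\dots,P_K$ be p-values, so that $P_i$ is \emph{superuniform} for $i \in \Ncal$: $\P(P_i \leq s) \leq s$ for all $s \geq 0$. Write $P_{(k)}$ for the $k$th smallest. A \emph{reshaping function} \citep{br} has the form $\beta(r) = \int_{[0,r]} x\,d\nu(x)$ for a probability measure $\nu$ on $[0,\infty)$. It is nondecreasing and right-continuous. Define
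\[
k^*_\beta \coloneqq \max\left\{k \in [K] : P_{(k)} \leq \frac{\alpha\beta(k)}{K}\right\}, \qquad
k^*_{\beta,\rmU} \coloneqq \max\left\{k \in [K] : P_{(k)} \leq \frac{\alpha\beta(k/U)}{K}\right\}.
\]
The $\beta$-reshaped BY and U-BY procedures reject the $k^*_\beta$ and $k^*_{\beta,\rmU}$ smallest p-values, respectively. Call their discovery sets $\Dcal_\beta$ and $\Dcal_{\beta,\rmU}$. The BY and U-BY procedures themselves correspond to $\nu(\{j\}) = 1/(j\ell_K)$ for $j \in [K]$, where $\ell_K \coloneqq \sum_{j=1}^K 1/j$. In that case $\beta(r) = (\lfloor r\rfloor \wedge K)/\ell_K$.

\begin{theorem}[\citealp{xr}, Theorems 5 and 6]\label{thm:p}
For p-values with any joint distribution and any reshaping function $\beta$, the $\beta$-reshaped U-BY procedure satisfies $\FDR \leq \alpha|\Ncal|/K$ and $\Dcal_{\beta,\rmU} \supseteq \Dcal_\beta$. Moreover, $\P(\Dcal_{\beta,\rmU} \supsetneq \Dcal_\beta) > 0$ if and only if
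\begin{equation}\label{eq:pcond}
\P\left(\exists i \in [K],\ r \in (0,\infty) : \frac{\alpha\beta(k^*_\beta+1)}{K} < P_i \leq \frac{\alpha\beta(r)}{K}\right) > 0.
\end{equation}
\end{theorem}

For U-BY, the upper bound in \eqref{eq:pcond} amounts to $P_i \leq \alpha/\ell_K$. For general $\beta$, Xu and Ramdas write it as a maximum over $r$. The form above agrees with theirs when that maximum is attained, and also applies when it is not.

\begin{proof}
Let $Y_i \coloneqq 1/\inf\{r > 0 : P_i \leq \alpha\beta(r)/K\}$, with $\inf\emptyset = \infty$, $1/\infty = 0$ and $1/0 = \infty$. This is a nonincreasing function of $P_i$. Since $\beta$ is nondecreasing and right-continuous,
\begin{equation}\label{eq:equiv}
Y_i \geq t \iff P_i \leq \alpha\beta(1/t)/K \qquad\text{for all } t \in (0,\infty).
\end{equation}
For $i \in \Ncal$, Tonelli's theorem gives
\[
\E[Y_i] = \int_0^\infty \P(Y_i \geq t)\,dt
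\leq \frac{\alpha}{K}\int_0^\infty \beta(1/t)\,dt
= \frac{\alpha}{K}\int_{(0,\infty)} x \int_0^{1/x} dt\,d\nu(x) \leq \frac{\alpha}{K}.
\]
Thus the $X_i \coloneqq KY_i/\alpha$ are e-values. Taking $t = 1/k$ and $t = U/k$ in \eqref{eq:equiv} shows that the two reshaped procedures are e-BH and U-eBH applied to them. Also by \eqref{eq:equiv}, the event in \eqref{eq:pcond} says that $0 < Y_i < 1/(k^*_\beta+1)$ for some $i$, which is the event in \eqref{eq:cond}. All three claims now follow from Theorem~\ref{thm:main}.
\end{proof}

In their section on p-values, Xu and Ramdas allow $U$ to be superuniform. The criterion for strict improvement cannot hold in that generality (take $U = 1$), but the other claims do.

\begin{proposition}\label{prop:super}
The FDR bounds in Theorems~\ref{thm:main} and~\ref{thm:p} hold for every superuniform $U$ independent of the data. The inclusions hold whenever $U \leq 1$.
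\end{proposition}

The proof, a reduction to the uniform case, is in Appendix~\ref{sec:app}.

\section{Conclusion}

U-eBH controls the FDR because its chance of stopping at rank $k$ is at most $k$ times the gap between two adjacent scaled e-values. This accounts for the guarantees with both e-values and p-values, without rounding, a superuniformity lemma, or the validity of e-BH.

The argument relies on a shared $U$, which leaves the order of the hypotheses unchanged. It does not directly apply to the procedures of \citet{xr} that draw a separate uniform variable for each hypothesis, and stochastic rounding remains a natural tool for those.

\appendix

\section{Omitted proofs}\label{sec:app}

\subsection{Proof of Proposition~\ref{prop:super}}

The inclusions are immediate from the definitions. The reduction in the proof of Theorem~\ref{thm:p} does not involve the law of $U$, so it suffices to bound the FDR of U-eBH. Condition on $\bX$, and sort the $Y_k$ as in the proof of Theorem~\ref{thm:main}.

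Let $F$ be the distribution function of $U$, so that $F(s) \leq s$ for all $s \in [0,\infty]$. Only the law of $U$ matters, so we may take $U = \inf\{s : F(s) \geq V\}$ with $V$ uniform on $(0,1)$. Then $U \leq s$ if and only if $V \leq F(s)$. Define
\[
Y'_k \coloneqq \max_{k \leq j \leq K}\frac{F(jY_j)}{j} \quad\text{for } k \in [K], \qquad Y'_{K+1} \coloneqq 0.
\]
This sequence is nonincreasing, and $Y'_k \leq Y_k$. If $U \leq kY_k$, then $V \leq F(kY_k) \leq kY'_k$. Conversely, if $V \leq kY'_k$, then $V \leq (k/j)F(jY_j) \leq F(jY_j)$ for some $j \geq k$, and hence $U \leq jY_j$. It follows that $k^*_\rmU = \max\{k \in [K] : V \leq kY'_k\}$. So \eqref{eq:interval} and \eqref{eq:sum} hold with $V$ and $Y'$ in place of $U$ and $Y$, and
\[
\E[\FDP(\Dcal_\rmU) \mid \bX] \leq \sum_{i \in \Ncal}Y'_i \leq \sum_{i \in \Ncal}Y_i.
\]
Taking expectations completes the proof. \qed

\end{document}
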